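# Global convergence of undamped Newton methods for semilinear MCPs with H-matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixed complementarity problem; Undamped Newton method; H-matrix; The generalized FB function; Finite termination

**Abstract.** We consider the mixed complementarity problem (MCP) for $F_i(x)=(Mx)_i+q_i+f_i(x_i)$, where $M$ is an H-matrix with positive diagonal. Each $f_i$ is a nondecreasing $C^1$ function none of whose chords is steeper than the sum of the slopes at its ends. This includes nonconvex functions such as $\sinh t$ and $t^3$. We prove that Newton's method for the natural residual, with scaling parameters no smaller than the diagonal of $F'$, converges from every starting point and for arbitrary bounds, without any line search. The chord condition is necessary. For affine $F$ the method reaches the solution within $2n+1$ steps, and this number is attained. We also prove global convergence with full steps for the smoothing Newton iteration based on the generalized Fischer–Burmeister function, for every $p>1$ and all smoothing parameters tending to zero. For this the problem is first split so that each variable carries at most one bound or one nonlinearity. Without splitting, that iteration can fail in dimension one.

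## 1. Introduction

Obstacle problems, optimal stopping games and bound constrained programs all lead to the mixed complementarity problem (MCP); see [1] for background. Its data are a mapping $F:\mathbb R^n\to\mathbb R^n$ and bounds $-\infty\le l_i<u_i\le+\infty$. A solution is a point $x\in[l,u]$ such that, for every $i$,

$$F_i(x)>0\Longrightarrow x_i=l_i,\qquad F_i(x)<0\Longrightarrow x_i=u_i. \tag{1}$$

With no finite bound this is the equation $F(x)=0$. With $l=0$, $u=+\infty$ and affine $F$ it is the linear complementarity problem (LCP).

Newton methods for (1) work with an equivalent nonsmooth equation. Chen, Pan and Lin [2] obtain one from the generalized Fischer–Burmeister (FB) function and its smoothing,

$$\phi_p(a,b)=\psi_p(a,b,0),\qquad \psi_p(a,b,\varepsilon)=\|(a,b,\varepsilon)\|_p-a-b,\qquad p>1,$$

which they nest when a variable has two bounds. Their algorithm follows Chen, Qi and Sun [3]. It relies on a line search for global convergence and on a Jacobian consistency test for superlinear convergence. We ask when such safeguards can be removed, especially for two-sided bounds.

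The classical answer rests on convexity. Newton's method converges globally for a solvable convex system whose Jacobians have nonnegative inverses, because the iterates are monotone after the first step [4, Section 13.3]. The same mechanism applies to an LCP with an M-matrix. There Newton's method for the minimum function, also called the primal-dual active set method, terminates after $O(n)$ steps [5–9]. For a P-matrix it can cycle [10].

Monotonicity is lost when there are both upper and lower bounds, when an off-diagonal entry is positive, or when a nonlinearity has an inflection point. The usual remedies change the method. They include inner and outer iterations [11,12], which for the double obstacle problem have a bound of order $n^2$ linear systems [11], as well as damping [13] and a fallback to single pivots [14]. The unmodified method is known to converge under additional smallness or dominance conditions [7,15–17]. For the equation $z-A|z|=b$, Radons and Rump [18] bound its number of steps linearly in $n$ under conditions such as $\|A\|_\infty<1/2$. LCPs whose matrix is an H-matrix with positive diagonal can be solved in polynomial time by a different method, parametric pivoting [19].

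In this paper we show that monotonicity of the iterates is not needed. Let

$$F_i(x)=(Mx)_i+q_i+f_i(x_i),\qquad i=1,\dots,n, \tag{2}$$

where $M$ is an H-matrix with positive diagonal and each $f=f_i\in C^1(\mathbb R)$ satisfies

$$0\le \frac{f(t)-f(s)}{t-s}\le f'(s)+f'(t)\qquad\text{for all } s\ne t. \tag{3}$$

Let $N\le 2n$ be the number of finite bounds. We prove the following.

1. The undamped Newton method for the natural residual converges from every starting point, at an explicit rate, provided its scaling parameters are at least the diagonal entries of $F'$ (Theorem 4.1). A nondecreasing $C^1$ function that violates (3) produces a cycle in dimension one.
2. If $f_i=0$ for all $i$, that method finds the solution within $N+1$ steps (Theorem 4.2). For every $n$ there is a problem that needs $2n+1$ steps.
3. After a splitting of the variables, the smoothing iteration of [2] converges globally with full steps, for every $p>1$ and all smoothing parameters tending to zero (Theorem 4.3).

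To our knowledge, the first two results are new even for the double obstacle problem with a general M-matrix, and the first is new even for the equation $Mx+\sinh x=b$.

The proofs estimate, coordinate by coordinate, the diameter of the set of all *future* iterates. These diameters obey a maximum principle. Comparing upper and lower limits in this way is reminiscent of the half-relaxed limits of Barles and Perthame [20]. Our count of exceptional steps is related to the argument of [18], in which each step settles one sign.

Section 2 collects the preliminary material, and Section 3 establishes the estimates for the Newton steps. Section 4 contains the convergence theorems, and Section 5 gives examples showing their sharpness.

We write $F'(x)$ for the Jacobian of $F$, $F_i'(x)$ for its $i$th row, and $\mathbf 1$ for the vector of ones. The projection of $w$ onto $[l,u]$ is denoted by $\operatorname{mid}(l,u,w)$.

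## 2. Preliminary

We first describe the matrices and nonlinearities under consideration.

**Definition 2.1.** A matrix $M\in\mathbb R^{n\times n}$ is an *H-matrix with positive diagonal* if there are a vector $v>0$ and a number $\mu>0$ such that

$$M_{ii}v_i-\sum_{j\ne i}|M_{ij}|v_j\ge\mu v_i,\qquad i=1,\dots,n. \tag{4}$$

This class contains all nonsingular M-matrices and all strictly diagonally dominant matrices with positive diagonal [21]. We fix $v$ and $\mu$ and put $\|x\|_v=\max_i|x_i|/v_i$. An index at which the maximum is attained is called a *leading index* of $x$.

**Lemma 2.1.** *Let (4) hold and let $i$ be a leading index of $x$. Then $x_i(Mx)_i\ge\mu x_i^2$, and*

$$|a x_i+b(Mx)_i|\ge(a+b\mu)|x_i|\qquad\text{for all }a,b\ge0.$$

*In particular, $\operatorname{diag}(a_i)+\operatorname{diag}(b_i)M$ is nonsingular if $a_i,b_i\ge0$ and $a_i+b_i>0$ for all $i$.*

**Proof.** Since $|x_j|\le |x_i|v_j/v_i$, the first inequality follows from (4). It gives $x_i(ax_i+b(Mx)_i)\ge(a+b\mu)x_i^2$, which implies the second. The last assertion follows by applying the second inequality to a vector in the kernel. $\square$

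**Definition 2.2.** A function $f\in C^1(\mathbb R)$ satisfies the *two-tangent condition* if (3) holds.

Suppose that $f'\ge0$ is monotone, or is first nonincreasing and then nondecreasing. Then $f'\le\max\{f'(s),f'(t)\}$ between $s$ and $t$, so (3) holds. This covers nondecreasing convex or concave functions, $\sinh t$, and $|t|^{r-1}t$ for $r\ge1$. The condition is also preserved under sums.

We denote the tangent of $f$ at $y$ by $T_y(t)=f(y)+f'(y)(t-y)$.

**Lemma 2.2.** *Let $f$ satisfy (3), and let $f'\le L$ on $[a,b]$. Then, for all $y,y',s,t\in[a,b]$,*

$$T_y(s)-T_{y'}(t)\ge L(s-t)-L(b-a).$$

**Proof.** All tangents are nondecreasing. We first show that $T_y(b)\ge T_{y'}(a)$. If $y\ge y'$, then $T_y(b)\ge f(y)\ge f(y')\ge T_{y'}(a)$. If $y<y'$, then (3) gives

$$T_y(b)-T_{y'}(a)\ge T_y(y')-T_{y'}(y)=\big(f'(y)+f'(y')\big)(y'-y)-\big(f(y')-f(y)\big)\ge0.$$

The result now follows from $T_y(s)\ge T_y(b)-L(b-s)$ and $T_{y'}(t)\le T_{y'}(a)+L(t-a)$. $\square$

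The following assumption is in force until the end of Section 4.

**Assumption A.** The mapping $F$ has the form (2), $M$ satisfies (4), and every $f_i$ satisfies the two-tangent condition.

**Lemma 2.3.** *The MCP (1) has at most one solution.*

**Proof.** Two solutions $x,y$ satisfy $(x_i-y_i)(F_i(x)-F_i(y))\le0$ for every $i$. At a leading index of $x-y$ this product is at least $\mu(x_i-y_i)^2$, by Lemma 2.1 and the monotonicity of $f_i$. Hence $x=y$. $\square$

## 3. The Newton steps and their properties

We study two kinds of steps. For the first, given $x^k$, choose numbers $c_i^k$ and define $w^k$ by

$$c_i^k\ge M_{ii}+f_i'(x_i^k),\qquad w_i^k=x_i^k-F_i(x^k)/c_i^k. \tag{5}$$

The next iterate solves the linear system

$$\begin{cases}x_i^{k+1}=l_i&\text{if }w_i^k\le l_i,\\ x_i^{k+1}=u_i&\text{if }w_i^k\ge u_i,\\ F_i(x^k)+F_i'(x^k)(x^{k+1}-x^k)=0&\text{otherwise.}\end{cases} \tag{6}$$

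This is the full Newton step for the natural residual $x-\operatorname{mid}(l,u,x-C^{-1}F(x))$ with $C=\operatorname{diag}(c_i^k)$. In the first two cases we say that the bound is *selected* at step $k$. In the third case we say that $i$ is *free* at step $k$.

The second step uses the operator of [2]:

$$\Psi_{p,i}(x,\varepsilon)=\begin{cases}\psi_p(x_i-l_i,F_i(x),\varepsilon)&\text{if only }l_i\text{ is finite},\\ -\psi_p(u_i-x_i,-F_i(x),\varepsilon)&\text{if only }u_i\text{ is finite},\\ \psi_p\big(x_i-l_i,\psi_p(u_i-x_i,-F_i(x),\varepsilon),\varepsilon\big)&\text{if both are finite},\\ -F_i(x)&\text{if neither is finite}.\end{cases}$$

The zeros of $\Phi_p=\Psi_p(\cdot,0)$ are the solutions of (1) [2, Proposition 3.1]. For $\varepsilon_k\ge0$, the full smoothing Newton step is

$$\Phi_p(x^k)+\Psi_p'(x^k,\varepsilon_k)(x^{k+1}-x^k)=0, \tag{7}$$

where the derivative is taken in $x$. At $(a,b,\varepsilon)=0$ we assign the value $-1$ to both $\partial_a\psi_p$ and $\partial_b\psi_p$.

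We call the MCP *split* if every index $i$ either has no finite bound, or has exactly one finite bound and $f_i=0$. We analyze (7) for split problems, to which all others can be reduced.

**Proposition 3.1.** *Consider the MCP in the variables $(w,y,x)\in\mathbb R^{3n}$ with the following functions and bounds:*

$$\begin{aligned}&M_{ii}w_i+f_i(w_i)+\textstyle\sum_{j\ne i}M_{ij}x_j+q_i,&&w_i\in\mathbb R,\\ &y_i-w_i,&&y_i\le u_i,\\ &x_i-y_i,&&x_i\ge l_i.\end{aligned} \tag{8}$$

*This problem is split, has $N$ finite bounds, and satisfies Assumption A. If $(w,y,x)$ solves it, then $x$ solves (1).*

**Proof.** For small $\delta>0$, the vector $(v,(1+\delta)v,(1+2\delta)v)$ satisfies (4) for the new matrix, with some positive constant in place of $\mu$. The other structural assertions are evident. At a solution, $y=\min\{u,w\}$ and $x=\max\{l,y\}$, so $x=\operatorname{mid}(l,u,w)$. Moreover,

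$$F_i(x)=M_{ii}(x_i-w_i)+f_i(x_i)-f_i(w_i)$$

has the sign of $x_i-w_i$. This gives (1). $\square$

In the step (7) for problem (8), the variables $w$ and $y$ can be eliminated by diagonal operations. Thus each step still requires one linear system of order $n$.

**Lemma 3.1.** *For $\varepsilon\ge0$, let $\alpha=-\partial_a\psi_p(a,b,\varepsilon)$, $\beta=-\partial_b\psi_p(a,b,\varepsilon)$ and $\eta=\phi_p(a,b)+\alpha a+\beta b$.*

(a) *We have $\alpha,\beta\in[0,2]$, $\alpha+\beta\ge\gamma_p:=2-2^{1/p}>0$, and $0\le\eta\le\varepsilon$.*

(b) *If $\varepsilon=0$, $(a,b)\ne0$ and $a\ge0\ge b$, then $\beta\ge1$ and $\alpha/\beta\le\min\{1/2,(|b|/a)^p\}$, where $|b|/0=+\infty$. The same holds with $(a,\alpha)$ and $(b,\beta)$ interchanged.*

**Proof.** (a) Put $\nu=\|(a,b,\varepsilon)\|_p$ and $\nu_0=\|(a,b)\|_p$. The case $\nu=0$ is trivial. Otherwise,

$$\alpha=1-\operatorname{sign}(a)(|a|/\nu)^{p-1},\qquad\beta=1-\operatorname{sign}(b)(|b|/\nu)^{p-1}. \tag{9}$$

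Hölder's inequality gives $|a|^{p-1}+|b|^{p-1}\le2^{1/p}\nu^{p-1}$, and the assertions on $\alpha,\beta$ follow. Also $\eta=\nu_0-\nu_0^p/\nu^{p-1}$, which lies between $0$ and $\nu-\nu_0^p/\nu^{p-1}=\varepsilon^p/\nu^{p-1}\le\varepsilon$.

(b) By homogeneity we may take $\nu=1$. Then $\beta=1+|b|^{p-1}$ and $\alpha=1-a^{p-1}\le1-a^p=|b|^p$. Both bounds follow because $a,|b|\le1$. $\square$

In a split problem, replacing $(x_i,F_i)$ by $(-x_i,-F_i)$ turns an upper bound into a lower bound. This preserves Assumption A and the iteration (7). When analyzing (7), we therefore assume that all finite bounds are lower bounds.

For an index $i$ with a finite bound, put $a_k=x_i^k-l_i$ and $b_k=F_i(x^k)$. Let $\alpha_k,\beta_k,\eta_k$ be the quantities of Lemma 3.1 at $(a_k,b_k,\varepsilon_k)$. Since $F_i$ is affine, row $i$ of (7) reads

$$\alpha_ka_{k+1}+\beta_kb_{k+1}=\eta_k. \tag{10}$$

An index without finite bounds is free at every step, exactly as in (6).

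Next we bound the iterates. Choose $\hat x$ with $f_i'(\hat x_i)\le\inf f_i'+\mu/2$ for all $i$. Let $R$ be the smallest number such that

$$\|x^0-\hat x\|_v\le R,\qquad\|F(\hat x)\|_v\le\mu R/2,\qquad|b-\hat x_i|\le Rv_i \tag{11}$$

for all $i$ and all finite $b\in\{l_i,u_i\}$.

**Proposition 3.2.**

(a) *The steps (6) are uniquely solvable, and $\|x^k-\hat x\|_v\le R$ for all $k$.*

(b) *If the MCP is split and $\{\varepsilon_k\}$ is bounded, then the steps (7) are uniquely solvable and generate a bounded sequence.*

**Proof.** Unique solvability follows from Lemmas 2.1 and 3.1(a). Put $y^k=x^k-\hat x$.

(a) Assume $\|y^k\|_v\le R$, and let $i$ be a leading index of $y^{k+1}$. If a bound of index $i$ is selected, then $\|y^{k+1}\|_v\le R$ by (11).

Suppose that $i$ is free. Put $s=f_i'(x_i^k)$ and write $f_i(x_i^k)-f_i(\hat x_i)=\sigma y_i^k$. By (3) and the choice of $\hat x$, we can take $0\le\sigma\le2s+\mu/2$. Row $i$ of (6) becomes

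$$s\,y_i^{k+1}+(My^{k+1})_i=(s-\sigma)y_i^k-F_i(\hat x).$$

Lemma 2.1 gives $(s+\mu)\|y^{k+1}\|_v\le(s+\mu/2)R+\mu R/2$, which completes the induction.

(b) We repeat the induction with the radius

$$R+\frac{\sup_k\varepsilon_k}{\gamma_p\min\{1,\mu\}\min_jv_j}.$$

Free indices are treated as before. If the leading index $i$ has a finite bound, then (10) becomes

$$\alpha_ky_i^{k+1}+\beta_k(My^{k+1})_i=\alpha_k(l_i-\hat x_i)-\beta_kF_i(\hat x)+\eta_k.$$

Hence $(\alpha_k+\mu\beta_k)|y_i^{k+1}|\le(\alpha_k+\mu\beta_k)Rv_i+\varepsilon_k$, and Lemma 3.1(a) gives the required bound. $\square$

For a bounded sequence of iterates, define the diameters of its tails by

$$d_i^K=\sup_{k,k'\ge K}\,(x_i^k-x_i^{k'}),\qquad K=0,1,\dots$$

They are finite and nonincreasing in $K$. We also put $z_i^k=-q_i-\sum_{j\ne i}M_{ij}x_j^k$, so that

$$F_i(x^k)=M_{ii}x_i^k+f_i(x_i^k)-z_i^k,\qquad |z_i^k-z_i^{k'}|\le\sum_{j\ne i}|M_{ij}|d_j^K\quad(k,k'\ge K). \tag{12}$$

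For the iteration (6), each finite bound defines a binary sequence $\{\chi_k\}$ that records whether it is selected at step $k$. We call $K$ *critical* if one of these sequences satisfies

$$\chi_K\ne\chi_{K+1}=\chi_{K+2}=\cdots.$$

A sequence has at most one last change, so there are **at most $N$ critical steps**. If $K$ is not critical, then every value that one of these sequences takes at a step $\ge K$ is also taken at a step $\ge K+1$.

The next proposition is the main estimate of the paper.

**Proposition 3.3.** *Let $\{x^k\}$ be generated by (5)–(6), and let $f_i'\le L$ on $[\inf_kx_i^k,\sup_kx_i^k]$ for all $i$. If $K$ is not critical, then*

$$(M_{ii}+L)\,d_i^{K+1}-\sum_{j\ne i}|M_{ij}|\,d_j^{K+1}\le L\,d_i^K\qquad\text{for all }i. \tag{13}$$

*For a bounded sequence generated by (7), with $L$ chosen in the same way, (13) holds for every $K$ and every index without finite bounds.*

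**Proof.** Fix $i$. If $d_i^{K+1}=0$, there is nothing to prove, so assume $d_i^{K+1}>0$. Write $\xi_k=x_i^k$ and define the increasing affine functions

$$A_k(t)=M_{ii}t+T_{\xi_k}(t),$$

where $T$ denotes the tangents of $f_i$. If $i$ is free at step $k$, then

$$A_k(\xi_{k+1})=z_i^{k+1}. \tag{14}$$

By (5) and (12), we have $A_k(t)-z_i^k=A_k'\cdot(t-\xi_k)-c_i^k(w_i^k-\xi_k)$, where the slope satisfies $0<A_k'\le c_i^k$. Consequently,

$$\xi_k\le t\le w_i^k\Longrightarrow A_k(t)\le z_i^k,\qquad w_i^k\le t\le\xi_k\Longrightarrow A_k(t)\ge z_i^k. \tag{15}$$

Call a number $t$ *low* if $A_g(t)\le z_i^h$ for some $g\ge K$ and $h\ge K+1$. Call it *high* if $A_g(t)\ge z_i^h$ for some such $g$ and $h$. Every number below a low number is low, and every number above a high number is high.

We claim that each $\xi_k$ with $k\ge K+1$ is both low and high. To show that it is low, we distinguish three cases.

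*Case 1: $i$ is free at step $k-1$.* Then $\xi_k$ is low by (14).

*Case 2: $u_i$ is selected at step $k-1$.* Since $K$ is not critical, $u_i$ is selected at some step $h\ge K+1$, and so $w_i^h\ge u_i$. If $\xi_h\le u_i$, then $u_i$ is low by (15). If $\xi_h>u_i$, then $i$ was free at step $h-1$. By Case 1, $\xi_h$ is low, and hence so is $\xi_k=u_i$.

*Case 3: $l_i$ is selected at step $k-1$.* Since $d_i^{K+1}>0$, there is a step $\ge K$ at which $l_i$ is not selected. Since $K$ is not critical, there is such a step $h\ge K+1$, and so $w_i^h>l_i$. If $\xi_h\le l_i$, then $l_i$ is low by (15). If $\xi_h>l_i$, then $\xi_h$ is low by Case 1 or Case 2, and hence so is $\xi_k=l_i$.

Reversing the inequalities and interchanging $l_i$ and $u_i$ shows that $\xi_k$ is high. This proves the claim.

Now let $k,k'\ge K+1$. By the claim, there are $g,g'\ge K$ and $h,h'\ge K+1$ with $A_g(\xi_k)\le z_i^h$ and $A_{g'}(\xi_{k'})\ge z_i^{h'}$. The four points $\xi_g,\xi_{g'},\xi_k,\xi_{k'}$ lie in the closed interval spanned by $\xi_K,\xi_{K+1},\dots$, which has length $d_i^K$. From (12) and Lemma 2.2 we obtain

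$$\sum_{j\ne i}|M_{ij}|d_j^{K+1}\ge z_i^h-z_i^{h'}\ge A_g(\xi_k)-A_{g'}(\xi_{k'})\ge(M_{ii}+L)(\xi_k-\xi_{k'})-Ld_i^K.$$

Taking the supremum over $k,k'$ gives (13).

The argument uses only row $i$ of the iteration. For an index without finite bounds, only Case 1 occurs. This proves the last assertion. $\square$

For the rows of (7) that contain the generalized FB function, we have a limiting form of (13).

**Proposition 3.4.** *Let the MCP be split, let $\varepsilon_k\to0$, and let $\{x^k\}$ be generated by (7). Then $d^\infty=\lim_Kd^K$ satisfies*

$$M_{ii}d_i^\infty\le\sum_{j\ne i}|M_{ij}|d_j^\infty\qquad\text{for all }i.$$

**Proof.** The iterates are bounded by Proposition 3.2(b). For an index without finite bounds, let $K\to\infty$ in (13).

For any other index, put $m=M_{ii}$ and $s_k=z_i^k/m-l_i$. Then $b_k=m(a_k-s_k)$. Solving (10) and using Lemma 3.1(a), we get

$$(a_{k+1},b_{k+1})=\frac{m\,s_{k+1}}{\alpha_k+m\beta_k}\,(\beta_k,-\alpha_k)+O(\varepsilon_k). \tag{16}$$

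In particular,

$$a_{k+1}=\theta_ks_{k+1}+O(\varepsilon_k),\qquad\theta_k=\frac{m\beta_k}{\alpha_k+m\beta_k}\in[0,1]. \tag{17}$$

Let $\underline s=\liminf s_k$ and $\bar s=\limsup s_k$. By (12), it suffices to show that $d_i^\infty\le\bar s-\underline s$.

*Case 1: $\underline s\le0\le\bar s$.* By (17), all accumulation points of $\{a_k\}$ lie in $[\underline s,\bar s]$.

*Case 2: $\underline s>0$.* For large $k$, the first term on the right of (16) lies in a compact subset of $\{a\ge0\ge b\}$ that excludes the origin. The functions (9) are uniformly continuous for $(a,b)$ near this set and $\varepsilon$ near zero. Put $r_k=\alpha_k/\beta_k\in[0,+\infty]$. Lemma 3.1(b) gives

$$r_{k+1}\le\min\{1/2,r_k^p\}+o(1). \tag{18}$$

Thus $\bar r=\limsup r_k$ satisfies $\bar r\le1/2$ and $\bar r\le\bar r^{\,p}$, so $\bar r=0$. It follows that $\theta_k\to1$ and $a_k-s_k\to0$. Hence $d_i^\infty=\bar s-\underline s$.

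*Case 3: $\bar s<0$.* The same argument gives (18) for $r_k=\beta_k/\alpha_k$. Hence $\theta_k\to0$, $a_k\to0$ and $d_i^\infty=0$. $\square$

## 4. Algorithms and convergence results

We now state the two algorithms and prove their convergence.

**Algorithm 4.1** (*Undamped Newton method*).

(S.0) Choose any $x^0\in\mathbb R^n$ and put $k=0$.

(S.1) Choose the numbers $c_i^k$ and compute $w^k$ according to (5).

(S.2) Solve (6) for $x^{k+1}$, increase $k$ by one, and return to (S.1).

**Theorem 4.1.** *Suppose that Assumption A holds. Then the MCP (1) has a unique solution $x^*$, and Algorithm 4.1 converges to it from every starting point. With $R$ from (11) and*

$$L=\max\{f_i'(t):\ |t-\hat x_i|\le Rv_i,\ 1\le i\le n\},$$

*we have*

$$\|x^k-x^*\|_v\le2R\left(\frac{L}{L+\mu}\right)^{k-N}\qquad\text{for all }k>N. \tag{19}$$

*If the numbers $c_i^k$ are bounded, the convergence is superlinear. If in addition every $f_i'$ is locally Lipschitz continuous, it is quadratic.*

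**Proof.** Proposition 3.2(a) gives $\|d^0\|_v\le2R$ and shows that Proposition 3.3 applies with this $L$. Let $K$ be noncritical, and apply (13) at a leading index of $d^{K+1}$. By (4),

$$(L+\mu)\|d^{K+1}\|_v\le L\|d^K\|_v.$$

At a critical step we still have $\|d^{K+1}\|_v\le\|d^K\|_v$. At least $k-N$ of the steps $0,\dots,k-1$ are noncritical. Hence $\|d^k\|_v$ is at most the right side of (19). Thus $\{x^k\}$ is a Cauchy sequence, and its limit $x^*$ satisfies (19).

We next show that $x^*$ solves (1). Suppose that $i$ is free at infinitely many steps. Along these steps, $F_i(x^k)=-F_i'(x^k)(x^{k+1}-x^k)\to0$. Since $c_i^k\ge M_{ii}>0$, we also have $w_i^k\to x_i^*$ along them. Therefore $F_i(x^*)=0$ and $x_i^*\in[l_i,u_i]$.

Otherwise, convergence forces the same bound, say $l_i$, to be selected at all large steps. Then $x_i^k=l_i$ and $w_i^k\le l_i$ for large $k$. This gives $x_i^*=l_i$ and $F_i(x^*)\ge0$. Hence $x^*$ is a solution, and it is unique by Lemma 2.3.

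Finally, let the $c_i^k$ be bounded. If $F_i(x^*)\ne0$, then (5) shows that the bound equal to $x_i^*$ is selected at all large steps. If $F_i(x^*)=0$, then $w_i^k\to x_i^*$, so any bound selected at a large step equals $x_i^*$. Thus, for large $k$, each index satisfies either $x_i^{k+1}=x_i^*$ or

$$f_i'(x_i^k)(x_i^{k+1}-x_i^*)+\big(M(x^{k+1}-x^*)\big)_i=f_i(x_i^*)-T_{x_i^k}(x_i^*). \tag{20}$$

The right side is $o(\|x^k-x^*\|_v)$, and it is $O(\|x^k-x^*\|_v^2)$ in the Lipschitz case. Lemma 2.1 completes the proof. $\square$

**Theorem 4.2.** *Let $F(x)=Mx+q$, where $M$ is an H-matrix with positive diagonal, and let $c_i^k\ge M_{ii}$. For all bounds and every starting point, Algorithm 4.1 reaches the solution after at most $N+1\le2n+1$ steps. For an LCP it needs at most $n+1$ steps.*

**Proof.** Here $L=0$, so (19) gives $x^{N+1}=x^*$. $\square$

**Remark 4.1.** (a) The radius $R$ does not depend on the $c_i^k$, so the constant choice $c_i^k=M_{ii}+L$ is admissible. Algorithm 4.1 is then the semismooth Newton method for one fixed equation. For $N=0$ it is the classical Newton method.

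(b) For $N=0$, the rate (19) can be independent of a discretization. Let $M$ be the five-point approximation of $-\Delta$ on the unit square with Dirichlet conditions. The grid values of $v(\xi)=1+\xi_1(1-\xi_1)$ satisfy (4) with $\mu=8/5$. For the Poisson–Boltzmann system $Mx+\sinh x=b$ we may take $\hat x=0$. Then $R\le\max\{\|x^0\|_\infty,\frac54\|b\|_\infty\}$ and $L\le\cosh(5R/4)$ on every mesh.

(c) The value of a discounted optimal stopping game with $n$ states solves $x=\operatorname{mid}(l,u,Px+r)$, where $P\ge0$ has row sums less than one. Take $M=I-P$, $q=-r$ and $c_i^k=1$. Algorithm 4.1 is then the policy iteration of Pollatschek and Avi-Itzhak [22], in which both players switch simultaneously. That method can cycle in general stochastic games [23]. By Theorem 4.2, it solves a stopping game in at most $2n+1$ policy evaluations, whatever the discount factor.

**Algorithm 4.2** (*Undamped smoothing Newton method*).

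(S.0) If the MCP is not split, replace it by (8). Choose $p>1$ and any starting point, and put $k=0$.

(S.1) Choose $\varepsilon_k\ge0$.

(S.2) Solve (7) for $x^{k+1}$, increase $k$ by one, and return to (S.1).

**Theorem 4.3.** *Suppose that Assumption A holds and that the MCP is split. Let $p>1$ and $\varepsilon_k\to0$.*

(a) *Algorithm 4.2 converges to the solution $x^*$ from every starting point.*

(b) *If $\varepsilon_k=o(\|\Phi_p(x^k)\|)$, the convergence is superlinear.*

(c) *If $F(x)=Mx+q$ and $\varepsilon_k=0$ for all $k$, there is a constant $\Gamma$, independent of $p$ and $x^0$, such that for every integer $\kappa\ge1$,*

$$\|x^k-x^*\|_v\le\Gamma\,2^{-p^{\kappa-1}}\qquad\text{for all }k>(N+1)\kappa.$$

**Proof.** (a) Apply Proposition 3.4 at a leading index of $d^\infty$. By (4), $\mu\|d^\infty\|_v\le0$, so the iterates converge. The matrices in (7) are bounded, and hence $\Phi_p(x^k)\to0$. The limit is therefore $x^*$.

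(b) Put $y^k=x^k-x^*$. Indices without finite bounds satisfy (20). For any other index, put $a^*=x_i^*-l_i$ and $b^*=F_i(x^*)$. By (10),

$$\alpha_ky_i^{k+1}+\beta_k(My^{k+1})_i=\eta_k-\alpha_ka^*-\beta_kb^*.$$

If $a^*>0$, then $b^*=0$, and for large $k$ formula (9) gives

$$0\le\alpha_k\le\frac{|b_k|^p+\varepsilon_k^p}{a_k^p}=O(\|y^k\|_v^p+\varepsilon_k^p).$$

The same estimate holds for $\beta_k$ if $b^*>0$. Lemmas 2.1 and 3.1(a) now yield $\|y^{k+1}\|_v=o(\|y^k\|_v)+O(\varepsilon_k)$. The assertion follows because $\|\Phi_p(x^k)\|=O(\|y^k\|_v)$.

(c) For $k\ge1$, row $i$ of the step gives either $F_i(x^k)=0$ or $\alpha_{k-1}(x_i^k-l_i)+\beta_{k-1}F_i(x^k)=0$. By Lemma 2.1, $\|x^k\|_v$ is at most the largest of the numbers $|q_i|/(\mu v_i)$ and the finite numbers $|l_i|/v_i$. Hence the quantities $s_k$ in the proof of Proposition 3.4 satisfy $|s_k|\le S$ for $k\ge1$, where $S$ is independent of $p$ and $x^0$. The error terms in (16) and (17) now vanish.

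Let $B_K$ be the set of indices with a finite bound for which the numbers $s_k$, $k\ge K$, are neither all positive nor all negative. These sets are nonincreasing in $K$ and have at most $N$ elements. Thus $B_K=B_{K+\kappa}$ for some $K\in\{1,1+\kappa,\dots,1+N\kappa\}$. Put $\tau=2^{-p^{\kappa-1}}$ and $m=M_{ii}$, and consider $k\ge K+\kappa$.

- If $i$ has no finite bound, then $mx_i^k=z_i^k$.
- If $i\in B_K$, then the interval spanned by $\{s_h:h\ge K+\kappa\}$ contains zero. By (17), it also contains $a_k$.
- If $s_h>0$ for all $h\ge K$, put $r_h=\alpha_h/\beta_h$. By (16) and Lemma 3.1(b), $r_K\le1/2$ and $r_{h+1}\le r_h^p$ for $h\ge K$. Hence $r_{k-1}\le\tau$, and (17) gives $|a_k-s_k|\le S\tau/m$.
- If $s_h<0$ for all $h\ge K$, the same argument with $r_h=\beta_h/\alpha_h$ gives $|a_k|\le mS\tau$.

In every case, (12) implies

$$M_{ii}d_i^{K+\kappa}-\sum_{j\ne i}|M_{ij}|d_j^{K+\kappa}\le2\max\{1,M_{ii}^2\}S\tau.$$

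Apply this at a leading index of $d^{K+\kappa}$, and use (4) and part (a). Since $K+\kappa\le(N+1)\kappa+1$, we obtain (c) with $\Gamma=(2S/\mu)\max_i\big(\max\{1,M_{ii}^2\}/v_i\big)$. $\square$

**Remark 4.2.** The choice $\varepsilon_k=\min\{1,\|\Phi_p(x^k)\|\}/(k+1)$ satisfies the hypotheses of (a) and (b). For split problems under Assumption A, it replaces both the line search and the consistency test (26) of [2]. In the setting of (c), accuracy $\delta\le\Gamma/4$ is reached from every starting point in $O\big((N+1)(1+\log_p\log_2(\Gamma/\delta))\big)$ steps.

## 5. Examples

The following examples show that the step bound is attained and that the hypotheses cannot be omitted.

**Example 5.1** (*The two-tangent condition is necessary*). Let $f\in C^1(\mathbb R)$ be nondecreasing and violate (3) at $s<t$. Put

$$m=\frac{f(t)-f(s)}{t-s}-f'(s)-f'(t)>0,\qquad F(x)=mx+q+f(x),$$

and choose $q$ so that $F(s)+F'(s)(t-s)=0$. The definition of $m$ gives $F(t)-F(s)=(F'(s)+F'(t))(t-s)$. Hence $F(t)+F'(t)(s-t)=0$, and Newton's method alternates between $s$ and $t$.

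Together with Theorem 4.1, this gives a characterization. For a nondecreasing $f\in C^1(\mathbb R)$, the following are equivalent:

- $f$ satisfies (3).
- Newton's method has no cycle of length two on any scalar equation $mx+q+f(x)=0$ with $m>0$.
- Algorithm 4.1 converges globally for (2) with $f_i=f$, in every dimension, for all $q,l,u$ and every H-matrix with positive diagonal.

**Example 5.2** (*The bound $2n+1$ is attained*). Let $0<\delta<1/(n+1)!$ and

$$M=(n+\delta)I-\mathbf 1\mathbf 1^T,\qquad F(x)=Mx-\mathbf 1,\qquad u_i=-l_i=(i+1)!,\qquad c_i^k=n+\delta.$$

Then $M$ is a symmetric nonsingular M-matrix. All components of $w^k$ equal $h_k=(1+\mathbf 1^Tx^k)/(n+\delta)$. If step $k$ selects $j$ bounds whose sum is $\Sigma$, then the free components of $x^{k+1}$ equal $h_{k+1}$, and so

$$h_{k+1}=\frac{1+\Sigma}{j+\delta}.$$

Since $u_1=2$ and $u_j=(j+1)u_{j-1}$, we have

$$u_{j-1}<\frac{u_1+\dots+u_j\pm1}{j+\delta}<u_j\qquad(2\le j\le n).$$

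Start with $h_0<l_n$. Steps $0,\dots,n-1$ then select the first $n,n-1,\dots,1$ lower bounds, respectively. This leads to $h_n=-1/(1+\delta)$, so step $n$ selects no bound and $h_{n+1}=1/\delta>u_n$. Steps $n+1,\dots,2n$ select the first $n,n-1,\dots,1$ upper bounds, respectively.

Finally, $h_{2n+1}=3/(1+\delta)\in(2,6)$, and the iteration is stationary from then on. The value $h_{2n}$ equals $9/(2+\delta)$ if $n\ge2$ and $1/\delta$ if $n=1$. In both cases $h_{2n}\ne h_{2n+1}$. Hence exactly $2n+1$ steps are needed.

**Example 5.3** (*The scaling in (5) cannot be reduced by a fixed factor*). Let $0<\omega<1$ and $\max\{0,2\omega-1\}<\gamma<1$. Consider $F(x)=Mx$ on $[-1,1]^2$, with

$$M=\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix},\qquad c_i^k=\omega M_{ii}.$$

At $x^k=\pm(1,-1)^T$ we have $w^k=(1-(1+\gamma)/\omega)x^k$, and the factor is less than $-1$. Thus (6) gives $x^{k+1}=-x^k$.

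**Example 5.4** (*The matrix class*). Let $n\ge2$, and let $M$ be irreducible and entrywise nonnegative with positive diagonal part $D$. Let $\rho$ and $y>0$ be the Perron root and vector of $D^{-1}(M-D)$. If $\rho<1$, then (4) holds with $v=y$.

If $\rho\ge1$, take $F(x)=Mx$, $[l,u]=[-y,y]$ and $c_i^k=M_{ii}$. At $x^k=\pm y$ we have $w^k=-\rho x^k$, so $x^{k+1}=-x^k$. Within this class, therefore, the conclusion of Theorem 4.2 holds exactly for the H-matrices. A positive definite matrix for which it fails is $\frac13I+\frac23\mathbf 1\mathbf 1^T\in\mathbb R^{3\times3}$.

**Example 5.5** (*The nested function can fail for every $p$*). Fix $p>1$. Let $F(x)=mx$ on $[-1,1]$, and apply (7) with $\varepsilon_k=0$ and without splitting. Put

$$w=\phi_p(1-x,-mx),\qquad(\alpha,\beta)=-\nabla\phi_p(x+1,w),\qquad(\alpha',\beta')=-\nabla\phi_p(1-x,-mx).$$

By Euler's identity for $\phi_p$, the next iterate is

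$$x^+=\frac{\beta\alpha'-\alpha}{\alpha+\beta\alpha'+m\beta\beta'}.$$

Let $m\to\infty$. On $J_1=[1/6,1/2]$ we have $w\ge m/3-1$. By (9), $\alpha\to1$ and $\beta=O(m^{-p})$, so $x^+\to-1$ uniformly on $J_1$.

Near $x=-1$ we have, uniformly, $\alpha'\to1$, $\beta'=O(m^{-p})$ and $w\to x-1$. Hence $x^+$ converges uniformly there to a continuous function of $x$. Its value at $x=-1$ is $1/3$, because $-\nabla\phi_p(0,-2)=(1,2)$.

We can therefore choose a small closed interval $J_2$ centered at $-1$, and then $m$ so large that the step maps $J_2$ into $J_1$ and $J_1$ into $J_2$. Iterates starting in these intervals never approach the solution $0$.

## 6. Conclusions

For semilinear MCPs whose matrix is an H-matrix with positive diagonal, the two-tangent condition identifies exactly the nondecreasing $C^1$ nonlinearities for which the undamped Newton method (5)–(6) always converges. In the affine case its worst-case number of steps is exactly $2n+1$. The smoothing iteration of [2] also converges without a line search, for every $p>1$ and vanishing smoothing parameters, once the problem is split.

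Our proofs use the fact that each $f_i$ depends on $x_i$ alone, and they do not cover general uniform P-functions. We have not determined whether a suitable scaling of $F$ would make the nested generalized FB iteration globally convergent without splitting.

## References

[1] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[2] J.-S. Chen, S. Pan, T.-C. Lin, A smoothing Newton method based on the generalized Fischer–Burmeister function for MCPs, Nonlinear Analysis 72 (2010) 3739–3758.

[3] X. Chen, L. Qi, D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, Mathematics of Computation 67 (1998) 519–540.

[4] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

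[5] R. Chandrasekaran, A special case of the complementary pivot problem, Opsearch 7 (1970) 263–268.

[6] M. Aganagić, Newton's method for linear complementarity problems, Mathematical Programming 28 (1984) 349–362.

[7] M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM Journal on Optimization 13 (2003) 865–888.

[8] C. Kanzow, Inexact semismooth Newton methods for large-scale complementarity problems, Optimization Methods and Software 19 (2004) 309–325.

[9] L. Brugnano, A. Sestini, Iterative solution of piecewise linear systems for the numerical solution of obstacle problems, arXiv:0912.3222, 2009.

[10] I. Ben Gharbia, J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix, Mathematical Programming 134 (2012) 349–364.

[11] O. Bokanowski, S. Maroso, H. Zidani, Some convergence results for Howard's algorithm, SIAM Journal on Numerical Analysis 47 (2009) 3001–3026.

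[12] V. Casulli, P. Zanolli, Iterative solutions of mildly nonlinear systems, Journal of Computational and Applied Mathematics 236 (2012) 3937–3947.

[13] R.E. Bank, D.J. Rose, Global approximate Newton methods, Numerische Mathematik 37 (1981) 279–295.

[14] J.J. Júdice, F.M. Pires, A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems, Computers & Operations Research 21 (1994) 587–596.

[15] K. Kunisch, F. Rendl, An infeasible active set method for quadratic problems with simple bounds, SIAM Journal on Optimization 14 (2003) 35–52.

[16] K. Ito, K. Kunisch, Convergence of the primal-dual active set strategy for diagonally dominant systems, SIAM Journal on Control and Optimization 46 (2007) 14–34.

[17] M. Hinze, M. Vierling, Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in PDE constrained optimization with control constraints, arXiv:0912.0488, 2009.

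[18] M. Radons, S.M. Rump, Convergence results for some piecewise linear solvers, Optimization Letters 16 (2022) 1663–1673.

[19] J.-S. Pang, R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, Mathematical Programming Study 25 (1985) 13–27.

[20] G. Barles, B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, RAIRO Modélisation Mathématique et Analyse Numérique 21 (1987) 557–579.

[21] A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

[22] M.A. Pollatschek, B. Avi-Itzhak, Algorithms for stochastic games with geometrical interpretation, Management Science 15 (1969) 399–415.

[23] J. van der Wal, Discounted Markov games: generalized policy iteration method, Journal of Optimization Theory and Applications 25 (1978) 125–138.
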